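# How Accurate Must the Energy Be? A Cube-Root Law for Stochastic Roadmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation computes the transmission coefficient of a conformation, its probability of folding before unfolding, from the energies of $N$ sampled conformations. These energies are never exact, and classical perturbation bounds allow their errors to be amplified by a factor of order $N$. We show that, for roadmaps with symmetric neighborhoods, the true worst-case factor is of order $N^{1/3}$. If every energy is wrong by at most $\varepsilon$, in units of $k_BT$, then every transmission coefficient is wrong by at most $\frac12N^{1/3}\varepsilon$, whatever the graph and however high the barriers. The error is also at most an absolute constant times the $\ell^3$ norm of the energy errors, and 3 is the largest exponent for which this holds. Both bounds extend to expected folding times, measured relative to the longest one. The rate $N^{1/3}$ is attained on a steep planar funnel, even when the errors are independent random signs. On uniformly sampled, symmetrized $k$-nearest-neighbor roadmaps in a cube of dimension at least two, with $\log N\ll k\ll N$, a landscape chosen after the sample attains order $(N/k)^{1/3}$ with high probability.

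## 1. Introduction

Stochastic Roadmap Simulation (SRS), introduced by Apaydin, Brutlag, Guestrin, Hsu and Latombe [ABG+02], replaces the motion of a molecule by a Metropolis chain on a graph of sampled conformations. One linear system then gives the transmission coefficient of every node. Sampling more nodes makes the roadmap a finer picture of the conformation space. It also feeds more energy values into the linear system, and each of them comes from an approximate model.

For equilibrium quantities this is harmless. An energy error of at most $\varepsilon$, in units of $k_BT$, changes each stationary probability by a factor of at most $\exp(2\varepsilon)$. A transmission coefficient, however, depends on a long sequence of choices between competing pathways, and small errors may push all these choices the same way. We ask how fast such errors can accumulate as the roadmap grows.

The classical bound is linear in the number of states. O'Cinneide [OC93] proved this for stationary distributions under relative errors in the transition probabilities. Owen and Horowitz [OH21] replaced the number of states by the number of perturbed states. For a roadmap with $n$ nodes outside the folded and unfolded states, the spanning-forest formula similarly bounds the error in a transmission coefficient by $\tanh(n\varepsilon/2)$; see Guha [Guh26, Section 7.4] for a recent treatment. Finer estimates are available in terms of quantities computed from the particular chain [PHSN11, TVW15]. In the other direction, bounded changes of edge weights are known to redirect a walk on a large tree [DP13]. To our knowledge, the worst-case dependence on $n$ has not been determined.

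If one knows only that each transition probability has relative error $\varepsilon$, then linear growth is unavoidable, as a slightly biased walk on a path shows. Energy errors have more structure, because they change the equilibrium flow across every edge by only a small factor. We use this structure to replace $n\varepsilon/2$ by $n^{1/3}\varepsilon/2$.

Our proof borrows an idea from the solution of the maximum overhang problem by Paterson, Peres, Thorup, Winkler and Zwick [PPT+09]. They obtain a cube root by following both the variance and the *spread* of a mass distribution through a sequence of local, mean-preserving moves. The exponent $1/3$ also appears in the coin problem for read-once branching programs, which are acyclic [BGZ21]. A walk on a roadmap returns to its nodes, and the net flow out of a node is not a mean-preserving move. We handle this with an identity on the level sets of the Green function. For the $\ell^3$ bound we add a maximal inequality.

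The main contributions are as follows. We describe the model (Section 2) and express the error as a sum over edges (Section 3). We prove the cube-root and $\ell^3$ bounds for all roadmaps with symmetric neighborhoods (Section 4) and extend them to folding times (Section 5). We then construct landscapes showing that the exponents for transmission coefficients are optimal (Section 6).

## 2. Roadmaps with inexact energies

### 2.1 The roadmap

A *roadmap* here is a finite connected undirected graph with $N$ nodes. Thus the neighbor relation is symmetric, as is also assumed in the convergence proof of [ABG+02]. Let $N_v$ be the set of neighbors of $v$. Energies are measured in units of $k_BT$. For $z\in N_v$, the transition probability is
$$P_{vz}=\frac1{|N_v|}\min\{1,\exp(E(v)-E(z))\},$$
and the remaining probability is assigned to staying at $v$.

Fix disjoint nonempty sets $\mathcal F$ and $\mathcal U$ of folded and unfolded nodes. The *transmission coefficient* $\tau(v)$ is the probability of reaching $\mathcal F$ before $\mathcal U$ from $v$. We compare two energy functions $E$ and $E'$ on the same roadmap, with the same $\mathcal F$ and $\mathcal U$. Primes mark quantities computed from $E'$, and we write $\eta_v=|E'(v)-E(v)|$.

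### 2.2 The associated network

Put $m_v=|N_v|\exp(-E(v))$. Then
$$c_{vz}=m_vP_{vz}=\exp(-\max\{E(v),E(z)\})$$
is symmetric in $v$ and $z$, and we regard it as the *conductance* of the edge. The two sets of conductances satisfy
$$|\log(c'_{vz}/c_{vz})|\le\max\{\eta_v,\eta_z\}.\tag{1}$$

More generally, a *network* is a finite connected graph with positive conductances and a nonempty set $\mathcal B$ of boundary nodes. The other nodes are *free*, and $n$ denotes their number. A function $u$ is *harmonic* if $\sum_zc_{vz}(u(z)-u(v))=0$ at every free node $v$. By first-step analysis, $\tau$ is the harmonic function equal to 1 on $\mathcal F$ and 0 on $\mathcal U$. We use standard facts about networks from [LP16].

## 3. First-step analysis of the error

Let $u$ be harmonic with boundary values in $[0,1]$, and fix a free node $x$. Let $g$ be the Green function of $x$. It vanishes on $\mathcal B$ and satisfies
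$$\sum_zc_{vz}(g(v)-g(z))=\mathbf 1\{v=x\}$$
at every free node. By the maximum principle, $0\le g\le g(x)$.

Orient each edge $e$ from a tail $e^-$ to a head $e^+$ so that $g$ does not increase along it, breaking ties arbitrarily. Define
$$\ell_e=g(e^-)-g(e^+),\qquad i_e=c_e\ell_e,\qquad \Delta_e=u(e^+)-u(e^-).$$
The numbers $i_e\ge0$ form the unit current from $x$ to $\mathcal B$. For every function $h$ that vanishes on $\mathcal B$, summation by parts gives
$$\sum_ec_e\Delta_e\,\big(h(e^+)-h(e^-)\big)=0,\tag{2}$$
$$\sum_ei_e\,\big(h(e^-)-h(e^+)\big)=h(x).\tag{3}$$

Now let each $\log c_e$ change at rate $\xi_e$, with the boundary values fixed. Differentiate (2) with $h$ held fixed, and then put $h=g$. Applying (3) to the derivative $\dot u$, we obtain the familiar first-variation formula
$$\dot u(x)=\sum_e\xi_e\,i_e\Delta_e.\tag{4}$$
The amplification factor is therefore $\sum_ei_e|\Delta_e|$. This is the average total variation of $u$ along the paths that carry the current.

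## 4. The cube-root law

**Theorem 1.** *For every roadmap with symmetric neighborhoods, all energy functions $E,E'$, and every node $x$,*
$$|\tau'(x)-\tau(x)|\le\kappa:=\min\Big\{\tfrac12\,n^{1/3}\max_v\eta_v,\ \ 500\Big(\sum_v\eta_v^3\Big)^{1/3}\Big\},\tag{5}$$
*where $n\le N$ is the number of nodes outside $\mathcal F\cup\mathcal U$.*

*Furthermore, let $c,c'$ be conductances on any network that satisfy (1) for some numbers $\eta_v\ge0$. Let $u,u'$ be the corresponding harmonic functions, with the same boundary values in $[0,1]$. Then $|u'-u|\le\kappa$ at every node.*

**Proof.** See Appendix A. ∎

The first bound says that an energy error much smaller than $N^{-1/3}$ is always safe. For $N=5000$, the size used for the protein in [ABG+02], the amplification factor is below 8.6, whereas the linear bound allows about 2500. The constant $\frac12$ cannot be lowered. Take one free node between two higher boundary nodes of equal energy, and shift their energies by $\pm\varepsilon$. For small $\varepsilon$, this changes $\tau$ by $\frac12\tanh\varepsilon$.

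The second bound depends on neither the size of the roadmap nor its degrees. If a mutation changes the energies of only $s$ conformations, each by at most $\varepsilon$, then every transmission coefficient changes by $O(s^{1/3}\varepsilon)$. We have not optimized the constant 500.

Since the boundary values are arbitrary, the theorem also covers several competing macrostates. The law of the first macrostate reached changes by at most $\kappa$ in total variation.

Informally, the exponent arises as follows. As the current spreads from $x$ to the boundary, it carries a probability distribution of values of $u$. A step that moves mass $i$ through a distance $\Delta$ adds about $i\Delta^2$ to the variance of this distribution. It adds at least about $i^2\Delta$ to the mean distance between two independent samples. Both quantities are bounded, and the geometric mean of the two increments is $(i\Delta)^{3/2}$. So the coefficients in (4) are bounded in $\ell^{3/2}$, whose dual is $\ell^3$.

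## 5. Folding times

The other first-step query in [ABG+02] is the expected number $H(v)$ of transitions needed to reach $\mathcal F$ from $v$. It is not harmonic, but it becomes harmonic on a slightly larger network.

**Corollary 2.** *On a roadmap with symmetric neighborhoods, let $H^*$ be the largest value taken by $H$ or $H'$. Then*
$$\max_v|H'(v)-H(v)|\le6\kappa H^*,$$
*where $\kappa$ is given by (5) with $n$ the number of nodes outside $\mathcal F$.*

**Proof.** We may assume $n\ge1$. For $v\notin\mathcal F$, first-step analysis gives
$$\sum_zc_{vz}(H(z)-H(v))+m_v=0.$$
Attach to each such $v$ a new boundary node $v^*$, by an edge of conductance $m_v/(2H^*)$. Then $H$ is harmonic on the enlarged network, with boundary values $0$ on $\mathcal F$ and $H(v)+2H^*$ at $v^*$. Do the same for $H'$. The two enlarged networks satisfy (1) with $\eta_{v^*}=0$.

Let $Z$ be harmonic for the unprimed conductances and the primed boundary values. These values lie in $[0,3H^*]$, so Theorem 1 gives $|Z-H'|\le3\kappa H^*$.

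Let $\pi$ be harmonic for the unprimed conductances, with value 0 on $\mathcal F$ and 1 on the new nodes. Comparing boundary values gives $2H^*\pi\le H\le H^*$ on the original nodes. Hence on those nodes
$$|Z-H|\le\pi\max|H'-H|\le\tfrac12\max|H'-H|.$$
Adding the two estimates proves the corollary. ∎

## 6. Worst-case landscapes

We now show that both exponents in Theorem 1 are optimal. The errors need not be chosen by an adversary.

**Theorem 3.** *For every integer $q\ge1$ and every $0<\varepsilon\le1$, there is a planar roadmap with at most $24q^3$ nodes and maximum degree at most 4, together with $E,\mathcal F,\mathcal U$ and a node $x$, for which the following holds. If $E'$ is obtained by adding independent uniform signs $\pm\varepsilon$ to all the energies, then*
$$\tau(x)=\tfrac12,\qquad \mathbb E\,\tau'(x)\ge\tfrac12+\tfrac15\tanh(\varepsilon q/20).$$

**Proof.** See Appendix B. ∎

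Together, Theorems 1 and 3 determine the worst-case error over roadmaps with at most $N$ nodes. For $N\ge24$ and $\varepsilon\le1$, it is within absolute constant factors of
$$\min\{1,\ N^{1/3}\varepsilon\}.$$
Taking $\varepsilon=1/q$ shows that the $\ell^3$ norm in (5) cannot be replaced by an $\ell^p$ norm with $p>3$, whatever the constant.

Unbiased errors fail to cancel because of the maximum in the Metropolis conductance. To first order, noise raises a barrier made of two adjacent nodes of equal energy, but has no average effect on a barrier made of one node.

The roadmap in Theorem 3 is built by hand. A similar obstruction exists inside a typical sampled roadmap.

**Theorem 4.** *For each $d\ge2$ there are constants $c_d,C_d>0$ with the following property. Sample $N$ independent uniform points in $[0,1]^d$. Join two of them if either is among the $k$ Euclidean nearest neighbors of the other, where $C_d\log N\le k\le c_dN$. With probability at least $1-1/N$, for every $0<\varepsilon\le1$ there exist $E,E',\mathcal F,\mathcal U,x$, depending on the sample, with $\max_v\eta_v\le\varepsilon$ and*
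$$|\tau'(x)-\tau(x)|\ge c_d\min\{1,\ (N/k)^{1/3}\varepsilon\}.$$

**Proof.** See Appendix C. ∎

## 7. Discussion

Enlarging a roadmap raises the accuracy required of the energy function only slowly. A thousand times as many nodes call for one more decimal digit. The upper bounds use only (1), so they also apply to other reversible kinetic models in which the equilibrium flows have small relative errors.

Our lower bounds describe the worst case. The funnel in Theorem 3 is steep, and the landscape in Theorem 4 is fitted to the sample. We do not claim that a fixed smooth landscape becomes this sensitive as it is sampled more densely.

Several questions remain. We have not determined the best constant in front of $N^{1/3}$ for large $N$. For sampled roadmaps, a factor $k^{1/3}$ separates Theorems 1 and 4. Finally, an unsymmetrized nearest-neighbor roadmap has one-way edges, and our argument does not apply to it.

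## Appendix

## A. Proof of Theorem 1

We use the notation of Section 3 and write $p=u(x)$. The first step is to follow the current through the level sets of $g$.

For $0<t<g(x)$, let $\theta_e(t)$ be the fraction of the edge $e$ on which the linear interpolation of $g$ exceeds $t$. Explicitly,
$$\theta_e(t)=\min\{1,(g(e^-)-t)_+/\ell_e\}\ \text{ if }\ell_e>0,\qquad \theta_e(t)=\mathbf 1\{g(e^-)>t\}\ \text{ if }\ell_e=0.$$
Put $y_e(t)=u(e^-)+\theta_e(t)\Delta_e$. Call $t$ *regular* if it is not a value of $g$. For regular $t$, let $A_t$ be the set of *active* edges, those with $g(e^+)<t<g(e^-)$. Let $\nu_t$ be the measure that places mass $i_e$ at $y_e(t)$ for each $e\in A_t$. Finally, define
$$J_t(s)=\sum_ec_e|\Delta_e|\ \mathbf 1\{s\text{ lies between }u(e^-)\text{ and }y_e(t)\}.$$

**Lemma 5.** *The measures $\nu_t$ extend to a weakly continuous family of probability measures on $[0,1]$, indexed by $0\le t\le g(x)$. They all have mean $p$, and $\nu_{g(x)}$ is the point mass at $p$. For regular $t$ and any function $\psi$,*
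$$\sum_{e\in A_t}c_e\Delta_e\,\psi(y_e(t))=\sum_ec_e\Delta_e\big[\psi(y_e(t))-\psi(u(e^-))\big].\tag{6}$$
*For smooth $\phi$ and $a>b$,*
$$\int\phi\,d\nu_b-\int\phi\,d\nu_a=\int_b^a\!\!\int J_t(s)\,\phi''(s)\,ds\,dt.\tag{7}$$
*Moreover,*
$$\sum_ec_e\Delta_e^2\,\big(g(e^-)+g(e^+)\big)\le p(1-p).\tag{8}$$

**Proof.** Equation (3) with $h=\mathbf 1\{g>t\}$ shows that $\nu_t$ has mass 1. At a node $v$ with $0<g(v)<g(x)$, the incoming current equals the outgoing current. So as $t$ passes $g(v)$, the atoms that end at $u(v)$ have the same total mass as those that start there. This gives continuity. A node $v\ne x$ with $g(v)=g(x)$ has no incoming current, and hence no outgoing current. Therefore $\nu_t$ tends to the point mass at $p$ as $t\uparrow g(x)$.

Next apply (2) with $h=\psi(u)\mathbf 1\{g>t\}$. This gives
$$\sum_{e:\,g(e^+)>t}c_e\Delta_e\big[\psi(u(e^+))-\psi(u(e^-))\big]-\sum_{e\in A_t}c_e\Delta_e\,\psi(u(e^-))=0.$$
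Adding $\sum_{e\in A_t}c_e\Delta_e\psi(y_e(t))$ to both sides yields (6).

For an active edge, $-i_e\,y_e'(t)=c_e\Delta_e$. Hence (6), with $\psi=\phi'$, says that $-\frac d{dt}\int\phi\,d\nu_t=\int J_t\phi''$. This proves (7).

Taking $\phi(s)=s$ shows that the mean is constant. Now take $\phi(s)=s^2$, $a=g(x)$ and $b=0$. We have $\int J_t=\sum_ec_e\Delta_e^2\theta_e(t)$ and $2\int\theta_e(t)\,dt=g(e^-)+g(e^+)$. So the left side of (8) is the variance of $\nu_0$, which is at most $p(1-p)$. ∎

The next lemma bounds the contribution of the edges leaving each node. Group the edges with $\ell_e>0$ and $\Delta_e\ne0$ according to their tail and the sign of $\Delta_e$. Call each group a *fan*. The tail of a fan is free, so there are at most $2n$ fans. For a fan $K$, put $S_K=\sum_{e\in K}i_e|\Delta_e|$.

**Lemma 6.** $\ \sum_KS_K^{3/2}\le p(1-p)$.

**Proof.** Consider the spread of $\nu_t$, in the sense of [PPT+09]:
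$$D(t)=\tfrac12\iint|y-y'|\,\nu_t(dy)\,\nu_t(dy').$$
It is continuous and piecewise linear, and $D(g(x))=0$. Since $|y-y'|\le y(1-y')+y'(1-y)$ on $[0,1]^2$, we have $D(0)\le p(1-p)$.

Let $\operatorname{sgn}0=0$. For all but finitely many $t$,
$$
\begin{aligned}
-D'(t)&=\sum_{f\in A_t}i_f\sum_{e\in A_t}c_e\Delta_e\operatorname{sgn}(y_e-y_f)\\
&=\sum_{f\in A_t}\sum_e i_f\,c_e\Delta_e\big[\operatorname{sgn}(y_e-y_f)-\operatorname{sgn}(u(e^-)-y_f)\big],
\end{aligned}
$$
where the second line uses (6). Every term in the second line is nonnegative, because $y_e-u(e^-)$ is a nonnegative multiple of $\Delta_e$. We may therefore discard terms.

Keep only the pairs $e,f$ that are both active and lie in the same fan. Write $\sigma_e=|\Delta_e|/\ell_e$. The term for such a pair equals
$$i_ei_f\,\sigma_e\big[1+\operatorname{sgn}(\sigma_e-\sigma_f)\big].$$
Its average with the term for $(f,e)$ is $i_ei_f\max\{\sigma_e,\sigma_f\}$. The two edges are active together on an interval of length $\min\{\ell_e,\ell_f\}$. Integrating over $t$ gives
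$$\sum_K\Gamma_K\le p(1-p),\qquad\text{where }\ \Gamma_K=\sum_{e,f\in K}i_ei_f\max\{\sigma_e,\sigma_f\}\min\{\ell_e,\ell_f\}.$$

Let $v$ be the tail of $K$. Since $\ell_e,\ell_f\le g(v)$, we have $\min\{\ell_e,\ell_f\}\ge\ell_e\ell_f/g(v)$. Bounding the maximum below by $\sigma_e$, we obtain
$$\Gamma_K\ge\frac{S_K}{g(v)}\sum_{f\in K}c_f\ell_f^2.$$
Put $V_K=g(v)\sum_{e\in K}c_e\Delta_e^2$. By (8), $\sum_KV_K\le p(1-p)$. By the Cauchy–Schwarz inequality,
$$\Gamma_KV_K\ge S_K\Big(\sum_{e\in K}c_e\ell_e^2\Big)\Big(\sum_{e\in K}c_e\Delta_e^2\Big)\ge S_K^3.$$
A second application gives $\sum_KS_K^{3/2}\le\sum_K\sqrt{\Gamma_KV_K}\le p(1-p)$. ∎

Lemma 6 is enough for the first bound in (5). For the second we must also control the edges entering each node. We first show that little variance is created near places where $\nu_t$ is crowded. For $\lambda\ge1$, let
$$\Omega_t(\lambda)=\{s:\ \nu_t([s-r,s+r])>4\lambda r\ \text{ for some }r>0\}.$$

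**Lemma 7.** $\displaystyle\int_0^{g(x)}\!\!\int_{\Omega_t(\lambda)}J_t(s)\,ds\,dt\le\frac2\lambda$.

**Proof.** We flatten $\nu_t$ to density $\lambda$ by a one-dimensional version of the divisible sandpile construction [LP09].

Let $\Psi_t(s)=\frac12\int|s-y|\,\nu_t(dy)$. This function is convex, has second derivative $\nu_t$, and equals $\frac12|s-p|$ outside $[0,1]$. For $a>b$,
$$\Psi_b-\Psi_a=\int_b^aJ_t\,dt\ge0\quad\text{almost everywhere}.\tag{9}$$
Indeed, both sides have compact support, and by (7) they have the same distributional second derivative.

Let $\widetilde\Psi_t$ be the infimum of all parabolas with second derivative $\lambda$ that lie above $\Psi_t$. Equivalently, $\widetilde\Psi_t-\lambda s^2/2$ is the least concave majorant of $\Psi_t-\lambda s^2/2$. This operation preserves order and does not increase uniform distances. Put
$$\omega_t=\widetilde\Psi_t-\Psi_t\ge0,\qquad O_t=\{\omega_t>0\}.$$
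Then $\omega_t(s)$ is continuous in $t$. We need three further facts.

(a) *The set $O_t$ lies in $[-1,2]$.* For $s_0\le-1$,
$$\Psi_t(s)\le\tfrac12(p-s)+s_+\le\tfrac12(p-s)+\tfrac\lambda2(s-s_0)^2,$$
with equality at $s=s_0$. The case $s_0\ge2$ is symmetric.

(b) *We have $\widetilde\Psi_t(s)=\frac12\int|s-y|\,\mu_t(dy)$ for a probability measure $\mu_t$ on $[-1,2]$ with density $\lambda$ on $O_t$.* On each component of $O_t$ the concave majorant is affine, so $\widetilde\Psi_t''=\lambda$ there. At every other point, $\widetilde\Psi_t$ touches the convex function $\Psi_t$ from above. Thus $\widetilde\Psi_t$ is continuous and has a local supporting line everywhere, so it is convex. By (a), it equals $\frac12|s-p|$ outside $[-1,2]$. Take $\mu_t=\widetilde\Psi_t''$.

(c) *We have $\Omega_t(\lambda)\subset O_t$.* If $s\notin O_t$, concavity of the majorant gives
$$4\lambda r^2\ge\Psi_t(s+2r)+\Psi_t(s-2r)-2\Psi_t(s)=\int(2r-|y-s|)_+\,\nu_t(dy).$$
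The last integral is at least $r\,\nu_t([s-r,s+r])$.

Put $Q_t=\int\widetilde\Psi_t\,d\mu_t$, so that $0\le Q_t\le\frac32$. By (b), $\int\widetilde\Psi_a\,d\mu_b=\int\widetilde\Psi_b\,d\mu_a$. For $a>b$ we have $\widetilde\Psi_b\ge\widetilde\Psi_a$, and $\omega_b$ vanishes outside $O_b$. Hence
$$
\begin{aligned}
\int_{O_b}(\Psi_b-\Psi_a)&=\int_{O_b}(\widetilde\Psi_b-\widetilde\Psi_a)+\int_{O_b}(\omega_a-\omega_b)\\
&\le\frac1\lambda\int(\widetilde\Psi_b-\widetilde\Psi_a)\,d(\mu_a+\mu_b)+\int\omega_a-\int\omega_b\\
&=\frac{Q_b-Q_a}\lambda+\int\omega_a-\int\omega_b.
\end{aligned}
$$
Since $\nu_{g(x)}$ is a point mass, $\mu_{g(x)}$ is uniform on an interval of length $1/\lambda$, and $\int\omega_{g(x)}=1/(24\lambda^2)$. Sum the inequality over a partition $g(x)=t_0>t_1>\dots>t_M=0$. By (9),
$$\sum_j\int_{t_{j+1}}^{t_j}\int_{O_{t_{j+1}}}J_t(s)\,ds\,dt\le\frac3{2\lambda}+\frac1{24\lambda^2}\le\frac2\lambda.$$
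If $s\in O_t$, then $s\in O_{t'}$ for all $t'$ near $t$. Letting the mesh tend to zero, we conclude by Fatou's lemma and (c). ∎

For any node $v$, free or not, let $S_v^{\rm in}=\sum_{e:\,e^+=v}i_e|\Delta_e|$.

**Lemma 8.** $\ \big(\sum_v(S_v^{\rm in})^{3/2}\big)^{2/3}\le460$.

**Proof.** For $\delta\in\{1,\frac12,\frac14,\dots\}$, the *class* $(v,\delta)$ consists of the edges with head $v$, $\ell_e>0$ and $\delta/2<|\Delta_e|\le\delta$. Let $I=I_{v,\delta}$ be its total current, and put $\rho=I/\delta$. Each edge lies in at most one class. By (8),
$$\sum_{v,\delta}I\delta^2\le4\sum_ei_e\Delta_e^2\le1.\tag{10}$$

Fix $\lambda\ge1$, and consider a class with $\rho>16\lambda$. Let $L$ be a median of the lengths $\ell_e$ in the class, weighted by current. The edges with $\ell_e\ge L$ carry at least $I/2$, and so do those with $\ell_e\le L$.

For regular $t\in(g(v),g(v)+L)$, the edges of the first kind are active. Their atoms lie in the interval $X=[u(v)-\delta,u(v)+\delta]$, so $\nu_t(X)\ge I/2>8\lambda\delta$. Taking $r=2\delta$ shows that $X\subset\Omega_t(\lambda)$.

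For an edge $e$ of the second kind, the corresponding term of $J_t$ is supported in $X$. Its integral over $s$ and over $t\in(g(v),g(v)+\ell_e)$ is $\frac12i_e\Delta_e^2\ge i_e\delta^2/8$. The class therefore contributes at least $I\delta^2/16$ to the integral in Lemma 7.

Summing over classes gives $\sum_{\rho>16\lambda}I\delta^2\le32/\lambda$. Together with (10), this shows that for every $r>0$,
$$\sum_{(v,\delta):\,\rho>r}I\delta^2\le\min\{1,512/r\}.$$
Define
$$W_v=\sum_\delta I\delta^2(1+\rho^{3/4})=\sum_\delta\delta^3(\rho+\rho^{7/4}).$$
Then
$$\sum_vW_v\le1+\int_0^\infty\tfrac34r^{-1/4}\min\{1,512/r\}\,dr=1+4\cdot512^{3/4}<432.$$

For every class at $v$, we have $\rho\le W_v/\delta^3$ and $\rho\le(W_v/\delta^3)^{4/7}$. Use the first bound for large $\delta$ and the second for small $\delta$:
$$S_v^{\rm in}\le\sum_\delta\rho\,\delta^2\le\sum_{\delta>W_v^{1/3}}\frac{W_v}\delta+\sum_{\delta\le W_v^{1/3}}W_v^{4/7}\delta^{2/7}\le\Big(2+\frac1{1-2^{-2/7}}\Big)W_v^{2/3}\le8W_v^{2/3}.$$
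The required norm is thus at most $8\cdot432^{2/3}<460$. ∎

We can now prove the theorem. By (1), it suffices to prove its second part, and only at a free node $x$. Put $\xi_e=\log(c'_e/c_e)$, and consider the conductances $c_e\exp(\alpha\xi_e)$ for $0\le\alpha\le1$. The lemmas apply at each $\alpha$, and $p(1-p)\le\frac14$. By (4), Hölder's inequality and Lemma 6,
$$|\dot u(x)|\le\max_v\eta_v\sum_KS_K\le\max_v\eta_v\,(2n)^{1/3}\,4^{-2/3}=\tfrac12n^{1/3}\max_v\eta_v.$$
We also have $|\xi_e|\le\eta_{e^-}+\eta_{e^+}$, and each node is the tail of at most two fans. By Lemmas 6 and 8,
$$|\dot u(x)|\le\sum_K\eta_{\,\mathrm{tail}(K)}S_K+\sum_v\eta_vS_v^{\rm in}\le\big(\tfrac12+460\big)\Big(\sum_v\eta_v^3\Big)^{1/3}.$$
Integrating over $\alpha$ gives (5). ∎

## B. Proof of Theorem 3

Let $G_q$ be the graph on the *sites* $(a,j)\in\mathbb Z^2$ with $|a|\le q$, $0\le j\le2q^2+1$ and $a+j$ even. Its edges join $(a,j)$ to $(a\pm1,j+1)$. The boundary consists of the sites with $|a|=q$ or $j=2q^2+1$. None of them has $a=0$. Put those with $a>0$ in $\mathcal F$ and the others in $\mathcal U$, and let $x=(0,0)$.

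The roadmap is a subdivision of $G_q$. Let $\Lambda$ be large, and assign energies as follows.

- Each site in row $j$ has energy $-j\Lambda-2$.
- Each edge from $(a,j)$ to $(a-1,j+1)$ is subdivided by two nodes of energy $-j\Lambda$.
- Each edge from $(a,j)$ to $(a+1,j+1)$ is subdivided by one node of energy $-j\Lambda+\log\frac32$.

The roadmap is planar, has degree at most 4, and has at most $2(2q+1)(2q^2+2)\le24q^3$ nodes. Even after the errors are added, no site is higher than an adjacent subdividing node.

By the series law, each subdivided edge acts as a single edge. Consider the two edges leading from a free site in row $j$ to the next row. Let $\zeta_1,\zeta_2$ be the errors on the left one and $\zeta_3$ the error on the right one. Apart from the common factor $\exp(-j\Lambda)$, their resistances are
$$R_-=\exp\zeta_1+\exp\max\{\zeta_1,\zeta_2\}+\exp\zeta_2,\qquad R_+=3\exp\zeta_3.$$
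Without errors they are equal, so $\tau(x)=\frac12$ by symmetry.

Let $\Lambda\to\infty$. For each of the finitely many sign patterns, the walk on $G_q$ converges to one that always advances to the next row, going right with probability $R_-/(R_-+R_+)$. This walk stops within $2q^2+1$ steps, so $\tau'(x)$ converges to its probability of stopping in $\mathcal F$. It visits no site twice, and different sites use different errors. After averaging over the errors, its horizontal steps are therefore independent, with a common mean $b$.

Given $\zeta_1=\zeta_2$, the mean step is 0 by symmetry. Given $\zeta_1\ne\zeta_2$, the inequality of arithmetic and geometric means gives $R_-\ge3\exp(\varepsilon/3)$. Hence
$$b\ge\tfrac12\,\mathbb E\tanh\frac{\varepsilon/3-\zeta_3}2=\tfrac14\Big(\tanh\frac{2\varepsilon}3-\tanh\frac\varepsilon3\Big)\ge\frac\varepsilon{20}.$$

Write $b=\tanh\beta$, so that $\beta\ge b$. The expected time for a walk with this bias to reach $\pm q$ is $q\tanh(q\beta)/\tanh\beta\le q^2$. By Markov's inequality, our walk stops with $|a|=q$ with probability at least $\frac12$. A path ending at $a>0$ is $\exp(2a\beta)$ times as likely as its mirror image. So the probability of $\mathcal F$ exceeds that of $\mathcal U$ by at least $\frac12\tanh(q\beta)$, and
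$$\lim_{\Lambda\to\infty}\mathbb E\,\tau'(x)\ge\tfrac12+\tfrac14\tanh(\varepsilon q/20).$$
A sufficiently large finite $\Lambda$ proves the theorem. ∎

## C. Proof of Theorem 4

Choose a sign pattern in Appendix B for which $\tau'(x)$ is at least its mean. This gives conductances $c,c'$ on $G_q$ with $|\log(c'_e/c_e)|\le\varepsilon$, whose transmission coefficients at $x$ differ by at least $\frac15\tanh(\varepsilon q/20)$. We reproduce these two networks inside the sampled roadmap. Constants may depend on $d$.

*The sample.* Divide the cube into equal cells whose side is comparable to a small multiple of $(k/N)^{1/d}$. If $C_d$ is large, Chernoff's bound shows that, with probability at least $1-1/N$, every cell holds between half and twice its expected number of nodes. On this event there are radii $r\le R$, both of order $(k/N)^{1/d}$, such that:

- every ball of radius $r/4$ centered in the cube contains a node;
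- nodes at distance at most $r$ are adjacent;
- nodes at distance more than $R$ are not adjacent.

In particular, the nodes within $r/4$ of any path-connected subset of the cube induce a connected subgraph.

*A coarse grid.* Place the grid $\{1,\dots,L\}^d$ in the cube with spacing $10R$, where $L=\lfloor1/(10R)\rfloor$. Split each grid segment into two ends of length $3R$ and a middle of length $4R$. The *hub* of a grid point consists of the nodes within $r/4$ of the ends that meet there. The *gate* of a segment consists of the remaining nodes within $r/4$ of that segment.

Hubs are connected. Distinct hubs are not adjacent, and neither are distinct gates. Each gate connects its own two hubs and is adjacent to no other hub. Let $\gamma\in(0,\infty)$ be the effective conductance of a gate when its two hubs are contracted and its edges have conductance 1.

*The graph $G_q$ is a minor of this grid.* Let $q=\lfloor L^{d/3}/12\rfloor$. If $c_d$ is small, then $q\ge1$ and $q$ is of order $(N/k)^{1/3}$. Put $w=2q+1$. In a rectangular grid of width $w$ and length $2q^2+3$, contract the edges from $(a,j)$ to $(a,j+1)$ with $a+j$ even. The result contains $G_q$.

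By taking Hamiltonian paths in two groups of coordinates, we find an $A\times B$ grid inside $\{1,\dots,L\}^d$, with $A=L^{\lfloor d/2\rfloor}$ and $B=L^{\lceil d/2\rceil}$. Here $B\ge A\ge L^{d/3}\ge4w$. Cut the long rectangular grid into pieces of length $B-2w$. Lay the pieces side by side in alternating directions, and join consecutive ones by $w$ nested U-shaped paths in the margins. The available length is
$$\lfloor A/w\rfloor(B-2w)\ge\frac{L^d}{4w}\ge144q^2,$$
which is enough. Thus $G_q$ is obtained from the coarse grid by deletions and contractions.

*The energies.* Let $\Theta$ be large. Give energy $-\Theta$ to the hubs that are used and to the gates of contracted edges. If a gate represents an edge $e$ of $G_q$, give its nodes the energies
$$E=\log(\gamma/c_e),\qquad E'=\log(\gamma/c'_e).$$
Give energy $\Theta$ to all other nodes. Outside the gates that represent edges, let $E'=E$. Then $\max_v\eta_v\le\varepsilon$. Let $\mathcal F$ and $\mathcal U$ consist of the hubs representing the corresponding sites, and choose $x$ in a hub representing $(0,0)$.

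As $\Theta\to\infty$, edges inside a contracted piece have conductance $\exp\Theta\to\infty$. Edges touching an unused node have conductance $\exp(-\Theta)\to0$. The gate representing $e$ has effective conductance exactly $c_e$.

The transmission coefficient minimizes $\sum c_{vz}(u(v)-u(z))^2$ subject to its boundary values. Compare it with a minimizer for the limiting network, extended by 0 to the unused nodes. The comparison shows that every subsequential limit is constant on the contracted pieces and minimizes the limiting sum. Hence $\tau(x)$ converges to its value on $(G_q,c)$. Likewise, $\tau'(x)$ converges to its value on $(G_q,c')$. For large $\Theta$ the two differ by at least $\frac16\tanh(\varepsilon q/20)$, which proves the theorem. ∎
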